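# HOW THIN CAN THE PADDING BE? SHARP RATES FOR BAYESIAN QUADRATURE WITH HILBERT SPACE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert space Gaussian process (HSGP) methods expand a kernel in the Dirichlet eigenfunctions of a box around the domain. Existing rate guarantees keep the padding $\delta$ between domain and box fixed, or let it grow. We determine how fast it may shrink. Consider Matérn weights of Sobolev order $\tau\ge1$, integrands in $H^s$ on a cube, densities in $L^q$ with $2\le q<\infty$, and enough features to resolve the smoothing length $\rho$. For every quasi-uniform design and every $0\le\delta\le1$, the worst-case mean-squared error of HSGP Bayesian quadrature has exact order
$$\rho^{2s}+\rho^{2-2/q}(1+\delta/\rho)^{-2\tau}+\sigma_\epsilon^2n^{-1},$$
apart from a logarithm in one borderline case. This yields necessary and sufficient paddings for quadrature and regression. It also improves the known rate at fixed padding when $s>\tau$. The features themselves need far less room than their Matérn weights do. For arbitrary rules built on $b^d\asymp n$ feature means, the critical padding has order $(\log b)/b$, and we find its constant.

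## 1 INTRODUCTION

Bayesian quadrature (BQ) estimates $I(f)=\int_\Omega fp$ by integrating the posterior mean of a Gaussian process (O'Hagan, 1991). The HSGP approximation makes this affordable by keeping $m$ sine features of a box $(-L,L)^d$ that contains $\Omega=(-B,B)^d$ (Solin & Särkkä, 2020). Every feature vanishes on the walls of the box, so the padding $\delta=L-B$ keeps a false boundary condition away from the data. It also multiplies the number of features at a given resolution by $(1+\delta/B)^d$. For $d=5$ and $B=\delta=1$, the factor is 32.

Most guidance on $\delta$ comes from kernel approximation, where convergence requires a growing box (Solin & Särkkä, 2020; Riutort-Mayol et al., 2023; Zhu & Li, 2026a). Anonymous (2026) and Zhu & Li (2026b) analyze the estimator instead. With $L=B+1$ they obtain the rate $n^{-2\min\{s,\tau\}/d}+\sigma_\epsilon^2/n$, whose first term is the full-kernel benchmark of Kanagawa et al. (2020). They also identify the necessary feature budgets. Their bounds do not address a padding that tends to zero.

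Boundary effects have a separate history in approximation theory. They limit the accuracy of smoothing splines (Rice & Rosenblatt, 1983). For surface splines of integer order $\tau$ on smooth domains, the $L^r$ approximation order is $\tau+1/r$ when $1\le r\le2$ (Johnson, 1998; 2004). Superconvergence theory gives faster rates under source conditions, which hide boundary conditions (Schaback, 1999; Karvonen et al., 2025). These results concern a fixed, untruncated kernel.

How thin can the padding be before the rate suffers? For $s=\tau$, tracking $\delta$ through the usual cutoff argument bounds the error by $n^{-\tau/d}\delta^{1/2-\tau}$, which suggests that the padding cannot shrink at all. In fact it can shrink polynomially. We prove three things.

- **The exact risk.** Theorem 1 gives matching upper and lower bounds, uniformly down to $\delta=0$, for real $\tau\ge1$ and the truncated estimator. At $\delta=1$ it replaces the exponent $\min\{s,\tau\}$ by the sharp exponent $\min\{s,\tau+1-1/q\}$.
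- **Necessary and sufficient padding.** For $s\ge\tau$ and square-integrable densities, the benchmark rate holds exactly when $\delta\gtrsim n^{-1/(2d\tau)}$. Corollaries 1 and 2 give the thresholds for rougher integrands, noisy data, and regression.
- **The limit imposed by the features.** For bounded densities and $s>1$, rules using $b^d\asymp n$ feature means have critical padding $\frac{2B}{\pi}(s-1)\frac{\log b}{b}$. Changing the prior precision matrix attains this order.

## 2 HSGP QUADRATURE WITH VARIABLE PADDING

We observe $Y_i=f(x_i)+\epsilon_i$ on a design $X=\{x_1,\dots,x_n\}\subset\overline\Omega$. Let $L=B+\delta$, $D_L=(-L,L)^d$, and $m=b^d$. The features are
$$\phi_j(x)=L^{-d/2}\prod_{i=1}^d\sin\frac{\pi j_i(x^{(i)}+L)}{2L},\qquad j\in\{1,\dots,b\}^d.$$
For Matérn smoothness $\nu$ and lengthscale $\ell$, put $\tau=\nu+d/2$ and $\kappa^2=2\nu/\ell^2$. The normalized spectral density is $c_\nu(\kappa^2+|\omega|^2)^{-\tau}$. Let $W_m$ be the diagonal matrix of its values at $\omega=\pi j/(2L)$. With $\Phi=[\phi_j(x_i)]$ and feature means $\mu_m=[\int_\Omega\phi_jp]$, the estimator of Anonymous (2026) is
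$$\widehat I_m=\mu_m^\top(\lambda W_m^{-1}+\Phi^\top\Phi)^{-1}\Phi^\top Y.\tag{1}$$
Its smoothing length is
$$\rho=\big(\lambda/(c_\nu n)\big)^{1/(2\tau)}.$$
The tuning $\lambda\asymp n^{-2\nu/d}$ used in that paper gives $\rho\asymp n^{-1/d}$. All of $\delta,b,\lambda$ may depend on $n$.

Let $p_0$ be the uniform density on $\Omega$, and let $\mathcal P_q$ be the set of densities with $\|p\|_{L^q}\le2\|p_0\|_{L^q}$. We study
$$\mathcal R_{n,q}=\sup_{p\in\mathcal P_q}\ \sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E\big(I(f)-\widehat I_m\big)^2 .$$

## 3 ERROR ANALYSIS

**Assumption 1** *The parameters $\nu,\ell$ are fixed, $\tau\ge1$, $s>d/2$, and $0\le\delta\le1$.*

**Assumption 2** *The fill distance and separation radius of $X$ are both of order $n^{-1/d}$. The errors are independent, with mean zero and variance $\sigma_\epsilon^2\ge0$.*

**Assumption 3** *We have $n^{-1/d}\lesssim\rho\to0$, and $b\rho\ge c_0$ for some $c_0>0$.*

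The condition $\tau\ge1$ excludes only $d=1$ with $\nu<1/2$. Implicit constants may depend on $B,d,s,\nu,\ell,q$ and the constants in these assumptions. They never depend on $n$, $\delta$, or $\sigma_\epsilon$.

### 3.1 Exact risk and minimal padding

**Theorem 1 (Padding-explicit risk)** *Suppose Assumptions 1–3 hold, and put*
$$\mathcal E_{n,q}=\rho^{2s}+\rho^{2-2/q}(1+\delta/\rho)^{-2\tau}+\sigma_\epsilon^2n^{-1}.$$
*For all sufficiently large $n$:*

1. *$\mathcal R_{n,q}\gtrsim\mathcal E_{n,q}$ for $2\le q\le\infty$.*
2. *$\mathcal R_{n,2}\lesssim\mathcal E_{n,2}$, with $\rho^{2s}$ replaced by $\rho^{2s}\log(1/\rho)$ if $s=\tau+1/2$.*
3. *For $2<q<\infty$ there is a constant $C_q$ such that $\mathcal R_{n,q}\lesssim\mathcal E_{n,q}$ whenever $b\rho\ge C_q$.*

Appendices A–C contain the proof.

The middle term has a simple interpretation. The posterior mean must fall to zero across a gap of width $\delta$, so its derivative of order $\tau$ there has size $\delta^{-\tau}$. The data screen this disturbance. What remains is an error of height $(\rho/\delta)^\tau$ in a layer of width $\rho$, and a density in $\mathcal P_q$ can give that layer mass of order $\rho^{1-1/q}$. Adding features does not remove the term.

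The upper bounds are uniform over designs satisfying Assumption 2. They therefore apply to the stabilized sequential designs of Anonymous (2026), which are quasi-uniform and independent of the responses.

**Corollary 1 (Minimal padding for quadrature)** *Let $2\le q<\infty$ and $\lambda\asymp n^{-2\nu/d}$, and suppose the conditions for the upper bound in Theorem 1 hold. Put $t=\min\{s,\tau\}$ for exact observations and $t=d/2$ for fixed $\sigma_\epsilon>0$. If $t\le1-1/q$, then $\mathcal R_{n,q}\lesssim n^{-2t/d}$ for every padding. Otherwise this rate holds if and only if*
$$\delta\gtrsim n^{-\alpha/d},\qquad\alpha=1-\frac{t-1+1/q}{\tau}.$$
*For $q=\infty$, $t>1$, and $m/n\to\infty$, the same formula gives the critical exponent.*

**Corollary 2 (Minimal padding for regression)** *Under Assumptions 1–2, fix $\lambda,\sigma_\epsilon>0$, and let $s=\nu$ and $b\gtrsim n^{1/(2\nu+d)}$. The HSGP posterior mean has squared $L^2(\Omega)$ risk $O(n^{-2\nu/(2\nu+d)})$, uniformly on the unit ball of $H^\nu(\Omega)$, if and only if*
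$$\delta\gtrsim n^{-(d+1)/(2\nu+d)^2}.$$

Both corollaries are proved in Appendix D.

### 3.2 The padding required by the features

The thresholds in Corollary 1 are polynomially larger than the mesh width. To see how much of this is due to the Matérn weights, consider all deterministic procedures that use $n$ exact evaluations and access $p$ only through $\mu_m$. The design may be adaptive. Let $\mathcal M_{n,m}$ be their minimax squared error over $\|f\|_{H^s(\Omega)}\le1$ and $p\in\mathcal P_\infty$.

**Theorem 2 (Limit for arbitrary feature-based rules)** *Let $s>d/2$, $0\le\delta\le1$, $\theta=\pi\delta/(2L)$, and $a=\operatorname{arcosh}(1/\cos\theta)=\theta+O(\theta^3)$. For each fixed $0<\eta<1$ and all large $n,b$,*
$$b^{-2}e^{-2ab}\ \lesssim\ \mathcal M_{n,m}\ \lesssim\ n^{-2s/d}+b^{-2s}+b^{-2}e^{-2(1-\eta)\theta b}.$$
*In particular, let $s>1$, $m\asymp n$, and $\delta=c(\log b)/b$. The rate $n^{-2s/d}$ is attainable if $c>2B(s-1)/\pi$ and unattainable if $c<2B(s-1)/\pi$. With $\delta=0$, it requires $m\gtrsim n^s$.*

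**Proposition 1 (A prior that needs only logarithmic padding)** *In (1), replace $W_m^{-1}$ by the Gram matrix of the features in $H^\tau(\Omega)$. Suppose Assumptions 1–2 hold, $m\asymp n$, and $\lambda\asymp n^{-2\nu/d}$. There is a constant $C$ such that $\delta\ge Cn^{-1/d}\log n$ implies*
$$\mathcal R_{n,2}\lesssim n^{-2\min\{s,\tau\}/d}+\sigma_\epsilon^2n^{-1}.$$

Appendix E proves both statements. The modified prior does not penalize roughness outside $\Omega$.

## 4 DISCUSSION

The error caused by the Dirichlet wall decays like $\delta^{-\tau}$ under Matérn weights, although the same features permit decay exponential in $b\delta$. The padding needed by HSGP is thus mainly a cost of its prior.

The results have several limits. The lower bound in Theorem 1 chooses the density after the design, whereas the one in Theorem 2 also covers designs computed from $\mu_m$. For bounded densities, Corollary 1 leaves open what happens exactly at the critical exponent. Theorem 1 covers sublinear feature budgets only when $\lambda$ is enlarged so that $b\rho\gtrsim1$. The regime $b\rho\to0$, other domains, and the numerical conditioning of the prior in Proposition 1 remain to be studied.

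## A PRELIMINARIES

### A.1 Periodic formulation

We work on $\mathbb T=(\mathbb R/4L\mathbb Z)^d$. A function is *odd* if it changes sign under each reflection $x^{(i)}\mapsto2L-x^{(i)}$. Let $Ou$ be the signed sum of the $2^d$ reflected copies of $u$. It is odd, and it agrees with $u$ on $D_L$ when $u$ vanishes outside $D_L$.

The reflected copies of $\Omega$ form the product set
$$\Omega^*=\big((-B,B)\cup(2L-B,2L+B)\big)^d.$$
Its complement is a union of $2d$ slabs of width $2\delta$.

With $A=\kappa^2-\Delta$, define
$$\langle u,v\rangle_t=2^{-d}\int_{\mathbb T}A^{t/2}u\,A^{t/2}v,\qquad\langle u,v\rangle_X=\frac1n\sum_iu(x_i)v(x_i),\qquad\|u\|_*=\|u\|_0+\rho^\tau\|u\|_\tau .$$
Let $S_R$ project onto the frequencies $|\xi|_\infty\le R$. Then $\Pi=S_{\pi b/(2L)}$ maps the odd functions onto the feature span $V$.

The posterior mean $\widehat Y$ minimizes $\|Y-g\|_X^2+\rho^{2\tau}\|g\|_\tau^2$ over $g\in V$, and $\widehat I_m=\int_\Omega\widehat Yp$. Write $\hat f$ for the fit to the exact values of $f$. The normal equations are
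$$\rho^{2\tau}\langle\hat f,g\rangle_\tau=\langle f-\hat f,\Pi g\rangle_X\qquad\text{for all odd }g\in H^\tau(\mathbb T).\tag{2}$$

### A.2 Standard bounds

Stein's extension operator followed by a fixed cutoff gives an operator $E:H^t(\Omega)\to H^t(\mathbb T)$. It is bounded for each $t\ge0$, uniformly in $\delta$.

For $t>d/2$,
$$\|u\|_X\lesssim\|u\|_{L^2(\Omega)}+\rho^t\|u\|_{H^t(\Omega)},\qquad\|u\|_{L^2(\Omega)}\lesssim\|u\|_X+\rho^t\|u\|_{H^t(\Omega)}.\tag{3}$$
The first bound is Sobolev embedding on cubes of side $\asymp\rho$, each of which has empirical mass $O(\rho^d)$. The second is the sampling inequality (Arcangéli & Torrens, 2014).

If $u=S_Ku$ with $K\ge1$, Nikolskii's inequality in one variable gives
$$\|u\|_{L^2(\Sigma)}\lesssim(Kt)^{1/2}\|u\|_0\tag{4}$$
on every coordinate slab $\Sigma$ of width $t$.

A *cutoff at scale $t\lesssim1$* is a product of $d$ smooth one-variable functions with values in $[0,1]$. The derivatives of order $j\ge1$ of each factor must be $O(t^{-j})$ and supported on a set of length $O(t)$. For such a cutoff $\chi$, for $\sigma\ge0$, and with $J=A^{\tau/2}$,
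$$\|\chi u\|_\sigma\lesssim\|u\|_\sigma+t^{-\sigma}\|u\|_0,\qquad\|[J,\chi]u\|_0\lesssim t^{-1}\|u\|_{\tau-1}+t^{-\tau}\|u\|_0.\tag{5}$$
The first bound follows from Leibniz' rule and interpolation.

For the second, consider a single factor. Its Fourier coefficients satisfy $|k\hat\chi(k)|\lesssim(1+t|k|)^{-N}$ for every $N$. Shifting the frequency $\xi$ by $k$ changes the symbol of $J$ by $O(|k|(1+|\xi|+|k|)^{\tau-1})$. Summing over $k$ proves the bound. Products are handled by $[J,\chi_1\chi_2]=[J,\chi_1]\chi_2+\chi_1[J,\chi_2]$.

### A.3 Error decomposition

For any data $Y$,
$$\|\widehat Y\|_X^2+\rho^{2\tau}\|\widehat Y\|_\tau^2=\langle Y,\widehat Y\rangle_X\le\|Y\|_X^2.$$
By (3),
$$\|\widehat Y\|_{L^2(\Omega)}^2+\rho^{2\tau}\|\widehat Y\|_\tau^2\lesssim\langle Y,\widehat Y\rangle_X\le\|Y\|_X^2.\tag{6}$$
Write $\widehat I_m=\beta_p^\top Y$. Then (6) gives $|\beta_p|^2\lesssim1/n$ for $p\in\mathcal P_q$.

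Let $1/q+1/q'=1$. We claim that $\sup_{p\in\mathcal P_q}|\int ep|\asymp\|e\|_{L^{q'}(\Omega)}$. One direction is Hölder's inequality. For the other, take $\varphi\ge0$ with $\|\varphi\|_{L^q}\le\|p_0\|_{L^q}$. Then $\int\varphi\le1$ and $(p_0+\varphi)/(1+\int\varphi)\in\mathcal P_q$. Hence $|\int e\varphi|$ is at most three times the supremum, and duality proves the claim. Consequently,
$$\mathcal R_{n,q}\asymp\sup_{\|f\|_{H^s}\le1}\|f-\hat f\|_{L^{q'}(\Omega)}^2+\sigma_\epsilon^2\sup_{p\in\mathcal P_q}|\beta_p|^2.\tag{7}$$

## B PROOF OF THEOREM 1: UPPER BOUNDS

### B.1 Bounds for one frequency block

Let $G=S_KG$ with $1\le K\le1/\rho$. The function $G$ need not be odd. Set $f=G|_\Omega$, and define $e=G-\hat f$ on all of $\mathbb T$. Put
$$\delta_*=\max\{\delta,\rho\},\qquad\Lambda=K+\delta_*^{-1},\qquad M=\Lambda^\tau K^{1/2}\|G\|_0 .$$

**Lemma 1** *The following bounds hold.*

*(a) $\|e\|_X+\|e\|_{L^2(\Omega)}+\rho^\tau\|e\|_{H^\tau(\Omega)}\lesssim\rho^{\tau+1/2}M$.*

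*(b) $\|e\|_{L^2(\Omega+[-t,t]^d)}\lesssim t^{\tau+1/2}M$ for $t\ge\rho$, where the neighborhood is taken in $\mathbb T$.*

*(c) $\|\hat f\|_\tau\lesssim\Lambda^{-1/2}M$. If $\delta\ge\rho$, then also $\|\hat f\|_\tau\lesssim\delta^{-\tau}\|G\|_\tau$.*

**Lemma 2** *If $2<q<\infty$ and $b\rho\ge C_q$, then*
$$\|e\|_{L^{q'}(\Omega)}\lesssim\rho^{\tau+1-1/q}M+(\rho K)^{2\tau}\|G\|_0.\tag{8}$$

By Lemma 1(a), bound (8) also holds for $q=2$, with no further condition on $b\rho$.

### B.2 Proof of the upper bounds

Let $\|f\|_{H^s(\Omega)}\le1$. Split $Ef$ into $G_1=S_1Ef$, the blocks $G_K=(S_K-S_{K/2})Ef$ for dyadic $2\le K\le1/\rho$, and a remainder. By (3) and (6), the remainder contributes $O(\rho^s)$ to the error.

The blocks satisfy $\sum_KK^{2s}\|G_K\|_0^2\lesssim1$. Since $s>1/2$, their constants $M_K$ satisfy
$$\sum_KM_K\lesssim\delta_*^{-\tau}+\sum_KK^{\tau+1/2}\|G_K\|_0 .$$
The last sum is $O(\rho^{s-\tau-1/2})$, $O(\sqrt{\log(1/\rho)})$, or $O(1)$, according as $s$ is below, equal to, or above $\tau+1/2$. Moreover,
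$$\sum_K(\rho K)^{2\tau}\|G_K\|_0\lesssim\rho^s+\rho^{2\tau}\log(1/\rho),$$
and $2\tau>\tau+1-1/q$. Summing (8) therefore gives
$$\|f-\hat f\|_{L^{q'}(\Omega)}\lesssim\rho^s+\rho^{\tau+1-1/q}\delta_*^{-\tau},$$
with an extra factor $\sqrt{\log(1/\rho)}$ on the first term only when $(q,s)=(2,\tau+1/2)$. Statements 2 and 3 follow from (7). ∎

### B.3 Proof of Lemma 1

**Step 1: a cutoff extension.** Choose a cutoff $\chi$ at scale $\delta_*$ that is supported in $D_L$ and equals one on $(-L+\delta_*,L-\delta_*)^d$. Put $F=O(\chi G)$. For integers $j\ge1$, Leibniz' rule and (4) give
$$\|F\|_j\lesssim\Big(K^j+\sum_{i=1}^j\delta_*^{-i}K^{j-i}(K\delta_*)^{1/2}\Big)\|G\|_0\lesssim\Lambda^{j-1/2}K^{1/2}\|G\|_0 .$$
By interpolation,
$$\|F\|_\tau\lesssim\Lambda^{-1/2}M,\qquad\|F\|_{\tau+1}\lesssim\Lambda^{1/2}M.\tag{9}$$
Compare the objective at $\hat f$ with its value at $\Pi F$. Using (3) and $b\rho\ge c_0$, we obtain
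$$\|e\|_X+\rho^\tau\|\hat f\|_\tau\lesssim\|G-F\|_X+\rho^\tau\|F\|_\tau.\tag{10}$$

Suppose first that $\delta<\rho$, so that $\Lambda\asymp1/\rho$. On $\Omega$, the function $G-F$ is supported in a boundary layer of width $\rho$. Bounds (3), (4), and (9) give $\|G-F\|_X\lesssim\rho^{\tau+1/2}M$. Then (10) and (3) prove (a) and (c). They also give $\|e\|_\tau\lesssim\rho^{1/2}M$.

In Steps 2 and 3 we assume $\delta\ge\rho$. Then $F=G$ on $\Omega$, so (c) follows from (10), (9), and (5).

**Step 2: the minimal extension gains half a derivative.** Let $\tilde F$ minimize $\|\cdot\|_\tau$ among the functions equal to $F$ on $\Omega^*$. It is odd by uniqueness. It is orthogonal in $\langle\cdot,\cdot\rangle_\tau$ to every function vanishing on $\Omega^*$. We show that
$$\|\tilde F\|_\tau\lesssim M,\qquad\|(I-S_R)\tilde F\|_\tau\lesssim R^{-1/2}M\quad(R\ge1).\tag{11}$$
We use the local translations of Savaré (1998), which Borthagaray & Nochetto (2023) applied to fractional operators, and keep track of the gap width.

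The function $w=\tilde F-F$ vanishes on $\Omega^*$, and $\|w\|_\tau\le\|F\|_\tau$. For $R\ge1$, bound (4) gives
$$\|w\|_0\le C(R\delta)^{1/2}\|w\|_0+R^{-\tau}\|w\|_\tau .$$
Take $R=c/\delta$ with $c$ small, and then interpolate. This yields
$$\|w\|_0\lesssim\delta^\tau\|w\|_\tau,\qquad\|w\|_1\lesssim\delta^{\tau-1}\|w\|_\tau.\tag{12}$$
If $\delta>c$, these bounds are trivial.

Write $\Delta_yw=w(\cdot+y)-w$. Suppose $|y|\le\delta$, and let $\omega$ be a cutoff at scale $\delta$ such that
$$x\in\Omega^*,\ \omega(x)\ne0\quad\Longrightarrow\quad x+y\in\Omega^*.\tag{13}$$
Then $z=\omega\Delta_yw$ vanishes on $\Omega^*$. Orthogonality gives
$$\|z\|_\tau^2=\|w+z\|_\tau^2-\|w\|_\tau^2+2\langle F,z\rangle_\tau .$$
We have
$$J(w+z)=\big\{(1-\omega)Jw+\omega\,Jw(\cdot+y)\big\}+[J,\omega]\Delta_yw .$$
By convexity, the squared norm of the term in braces is at most
$$2^{-d}\int\big(1-\omega+\omega(\cdot-y)\big)|Jw|^2\le(1+C|y|/\delta)\|w\|_\tau^2 .$$
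By (5) and (12), the commutator term has norm $O(|y|\delta^{-1}\|w\|_\tau)$, and $\|z\|_{\tau-1}\lesssim|y|\|w\|_\tau$. Hence, by (9),
$$\|z\|_\tau^2\lesssim|y|\big(\delta^{-1}\|F\|_\tau^2+\|F\|_{\tau+1}\|F\|_\tau\big)\lesssim|y|M^2.\tag{14}$$

Now let $y$ point in the positive direction of coordinate $i$, with $|y|\le\delta_1:=\min\{\delta,B\}/4$. Choose a cutoff $\omega_0$ depending only on that coordinate. It equals one within $\delta_1$ of the right endpoints $B$ and $2L+B$, and vanishes beyond distance $2\delta_1$ from them.

Both pairs $(1-\omega_0,\,y)$ and $(\omega_0(\cdot-y),\,-y)$ satisfy (13). If $z_1,z_2$ are the corresponding functions, then $\Delta_yw=z_1-z_2(\cdot+y)$. Thus (14) gives $\|\Delta_yw\|_\tau^2\lesssim|y|M^2$. The same bound holds for $|y|>\delta_1$, because $\|w\|_\tau^2\lesssim\delta M^2$.

For $|\xi_i|>R$, the average of $|e^{\mathrm it\xi_i}-1|^2$ over $0<t<2/R$ is at least one. Averaging in each coordinate gives $\|(I-S_R)w\|_\tau^2\lesssim M^2/R$. Finally, $\|(I-S_R)F\|_\tau^2\le R^{-1}\|F\|_\tau\|F\|_{\tau+1}$. Together with (9), this proves (11).

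**Step 3: the discrete fit.** Put $z=\Pi\tilde F-\hat f\in V$ and $Z^2=\|z\|_X^2+\rho^{2\tau}\|z\|_\tau^2$. By (2),
$$Z^2=\rho^{2\tau}\langle\tilde F,z\rangle_\tau-\langle\tilde F-\Pi\tilde F,z\rangle_X .$$
By (11), $\|\tilde F-\Pi\tilde F\|_*\lesssim\rho^{\tau+1/2}M$. The last term is therefore $O(\rho^{\tau+1/2}MZ)$.

The function $z'=O(\chi E(z|_\Omega))$ equals $z$ on $\Omega^*$, and $\|z'\|_*\lesssim Z$ by (3) and (5). Orthogonality and a dyadic summation of (11) give
$$|\langle\tilde F,z\rangle_\tau|=|\langle\tilde F,z'\rangle_\tau|\le\|S_{1/\rho}\tilde F\|_{2\tau}\|z'\|_0+\|(I-S_{1/\rho})\tilde F\|_\tau\|z'\|_\tau\lesssim\rho^{1/2-\tau}MZ .$$
Thus $Z\lesssim\rho^{\tau+1/2}M$. Since $e=(\tilde F-\Pi\tilde F)+z$ on $\Omega$, this proves (a). It also gives $\|\tilde F-\hat f\|_\tau\lesssim\rho^{1/2}M$.

**Step 4: growth outside $\Omega$.** For either range of $\delta$, the preceding bounds and $G=S_KG$ imply
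$$\|e\|_\tau\lesssim M,\qquad\|(I-S_R)e\|_\tau\lesssim R^{-1/2}M\quad(1\le R\le1/\rho).$$
Fix an integer $k>\tau+1/2$. For $\rho\le t<\min\{1,B/(2k)\}$ and $|y|\asymp t$,
$$\|\Delta_y^ke\|_0\lesssim t^k\|S_{1/t}e\|_k+t^\tau\|(I-S_{1/t})e\|_\tau\lesssim t^{\tau+1/2}M .$$
Let $x\in\Omega+[-t,t]^d$ lie in the orthant with sign vector $\varsigma$, and take $y=-2t\varsigma$. Then $x+y,\dots,x+ky\in\Omega$. The value $e(x)$ is a fixed linear combination of $\Delta_y^ke(x)$ and the values of $e$ at these points. Integrating and using (a) proves (b). For larger $t$, use $\|e\|_0\lesssim M$. ∎

### B.4 Proof of Lemma 2

We prove an interior estimate in the manner of Nitsche & Schatz (1974). Two additional terms appear because $A^\tau$ and $\Pi$ are nonlocal.

Fix $1/2-1/q<\gamma<\gamma'<1/2$. Put $E_0=\rho^{\tau+1/2}M$ and $\Omega_t=(-B+t,B-t)^d$. Let $t$ range over the numbers $2^j\rho\le B/4$, $j\ge0$. Choose cutoffs $\chi_t$ at scale $t$, supported in $\Omega_t$ and equal to one on $\Omega_{2t}$. Set $N(t)=\|\chi_te\|_*$. Since $\chi_te=\chi_tE(e|_\Omega)$, Lemma 1(a) and (5) give $N(t)\lesssim E_0$.

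For $t\ge4\rho$, put
$$u=\chi_{t/4}e,\qquad v=\chi_te=\chi_tu,\qquad g=\chi_tv,\qquad z=(I-\Pi)Og .$$
Then $\|g\|_*\lesssim N(t)$. By (3),
$$N(t)^2\lesssim2^d\rho^{2\tau}\langle v,v\rangle_\tau+\langle e,Og\rangle_X.$$
Also,
$$\langle v,v\rangle_\tau-\langle u,g\rangle_\tau=\langle[J,\chi_t]u,Jv\rangle_0-\langle Ju,[J,\chi_t]v\rangle_0 .$$
Equation (2) gives $2^d\rho^{2\tau}\langle\hat f,g\rangle_\tau=\langle e,\Pi Og\rangle_X$. Substituting $u=G-\hat f-(e-u)$ and using (5), we find
$$N(t)^2\lesssim\Big(\frac\rho tN(t/4)+(\rho K)^{2\tau}\|G\|_0\Big)N(t)+\rho^{2\tau}|\langle e-u,g\rangle_\tau|+|\langle e,z\rangle_X|.\tag{15}$$

**The tail of $A^\tau$.** The supports of $e-u$ and $g$ are at least $t/2$ apart. Off the diagonal, the kernel of $A^\tau$ is $O(|x-x'|^{-d-2\tau})$. This is the kernel bound for a symbol of order $2\tau$ (Stein, 1993, Chapter VI, §4), after periodization.

Split $e-u$ dyadically by distance from $\Omega$. Young's inequality and Lemma 1(b) give
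$$\rho^{2\tau}|\langle e-u,g\rangle_\tau|\lesssim\rho^{2\tau}\sum_{j\ge0}(2^jt)^{-2\tau}(2^jt)^{\tau+1/2}MN(t)\lesssim(\rho/t)^{1/2}E_0N(t).\tag{16}$$

**The tail of $\Pi$.** Apply (3) with exponent $\tau-\nu/2$. For $b\rho\ge1$, this gives
$$\|z\|_X\lesssim(b\rho)^{-\nu/2}N(t).$$

Next let $\rho\le t'\le t/2$. Consider a node $x=(x^{(1)},x')$ with $|x^{(1)}|\ge B-t'$. Let $U$ be $Og$ truncated in the last $d-1$ variables only. Then $U(y,\cdot)=0$ for $|y-x^{(1)}|<t/2$. The Dirichlet kernel is $O(1/|y-x^{(1)}|)$, so Cauchy–Schwarz gives
$$|z(x)|^2\lesssim t^{-1}\int|U(y,x')|^2\,dy .$$
Project the nodes of this slab onto the last $d-1$ coordinates. Each cube of side $\rho$ receives empirical mass $O(t'\rho^{d-1})$. Sobolev embedding in $x'$ therefore bounds the contribution of the slab to $\|z\|_X^2$ by $C(t'/t)\|g\|_*^2$. The other faces are treated in the same way.

A weighted geometric mean of the two bounds yields, for all $t'\ge\rho$,
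$$\|z\mathbf 1_{\overline\Omega\setminus\Omega_{t'}}\|_X\lesssim\eta\,(t'/t)^{\gamma'}N(t),\qquad\eta=(b\rho)^{-\nu(1/2-\gamma')}.$$
Since $\|e\mathbf 1_{\Omega_{2t'}}\|_X\lesssim N(t')$, summation over dyadic layers gives
$$|\langle e,z\rangle_X|\lesssim\eta N(t)\Big((\rho/t)^{\gamma'}E_0+\sum_{t'\le t}(t'/t)^{\gamma'}N(t')\Big).\tag{17}$$

**Absorption.** Put
$$P(t)=(\rho/t)^\gamma E_0+(\rho K)^{2\tau}\|G\|_0,\qquad Q=\max_tN(t)/P(t).$$
We have $P(t/4)\le2P(t)$ and $\sum_{t'\le t}(t'/t)^{\gamma'}P(t')\lesssim P(t)$. For $H\ge4$, use (15)–(17) when $t\ge H\rho$, and use $N(t)\lesssim E_0$ otherwise. This gives
$$Q\le CH^\gamma+C(H^{-1}+\eta)Q .$$
Choose $H$ and $C_q$ large. Then $Q\lesssim1$.

The layer at distance $\asymp t$ from $\partial\Omega$ has volume $O(t)$. Hölder's inequality on each layer gives
$$\|e\|_{L^{q'}(\Omega)}\lesssim\rho^{1/2-1/q}E_0+\sum_tt^{1/2-1/q}P(t).$$
Because $0<1/2-1/q<\gamma$, this implies (8). ∎

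## C PROOF OF THEOREM 1: LOWER BOUNDS

### C.1 The noise and smoothness terms

Lemma 1(a) with $G=1$ shows that the entries of $\beta_{p_0}$ sum to $1+O(\rho^{1/2})$. Hence $|\beta_{p_0}|^2\gtrsim1/n$.

For the smoothness term, take $K=H/\rho$ and $f=K^{-s}\cos(Kx^{(1)})$. Then $\|f\|_{H^s(\Omega)}\lesssim1$. Fix a nonzero $0\le\zeta\in C_c^\infty(\Omega)$, and put $\varphi=\zeta\cos(Kx^{(1)})$. We have $\int f\varphi\gtrsim K^{-s}$ and $\|\varphi\|_{-\tau}\lesssim K^{-\tau}$.

By (6), $|\int\hat f\varphi|\lesssim H^{-\tau}K^{-s}$. For a large constant $H$, it follows that $\|f-\hat f\|_{L^1(\Omega)}\gtrsim\rho^s$.

### C.2 A test function for the wall

Let $y=L-x^{(1)}$ be the distance from one wall. The domain occupies $\delta<y<\delta+2B$. We use the identity
$$|\partial_y|^{2\tau}(r^2-y^2)_+^\tau=\Gamma(2\tau+1)\qquad\text{on }(-r,r).\tag{18}$$
For $0<\tau<1$ it is due to Getoor (1961). It extends to all $\tau>0$ because both sides, paired with a test function, are analytic in $\tau$.

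Fix $H\ge1$ and put $r=\delta+H\rho$. We take $n$ large enough that $H\rho\le B$, so $r\le L$. Let $U_r$ be the left side of (18), viewed as a distribution on $\mathbb R$, and put
$$\psi_r=-\partial_y(r^2-y^2)_+^\tau.$$
Then $|\partial_y|^{2\tau}\psi_r=-U_r'$ vanishes on $(-r,r)$. We also have
$$|\psi_r(y)|\lesssim r^\tau(r-|y|)_+^{\tau-1},\qquad|\hat\psi_r(\xi)|\lesssim r^\tau|\xi|^{-\tau},\qquad|U_r'(y)|\lesssim r^\tau(|y|-r)^{-\tau-1}\quad(|y|>r).\tag{19}$$
The second bound holds because the Fourier transform of $(1-y^2)_+^\tau$ is a multiple of $|\xi|^{-\tau-1/2}J_{\tau+1/2}(|\xi|)$. The third follows from the first, since the off-diagonal kernel of $|\partial_y|^{2\tau}$ is a multiple of $|y|^{-1-2\tau}$.

Choose an even Schwartz function $k_0$ whose Fourier transform equals one near zero and is supported in $|\xi|\le\pi c_0/(2B+2)$. Set
$$k=\rho^{-1}k_0(\cdot/\rho),\qquad\psi=k*\psi_r,\qquad\Psi=|\partial_y|^{2\tau}\psi=-(k*U_r)'.$$
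For every $N$,
$$|\Psi(y)|\lesssim r^\tau\rho^{-\tau-1}\begin{cases}(1+(r-y)/\rho)^{-N},&0\le y\le r,\\(1+(y-r)/\rho)^{-\tau-1},&y\ge r.\end{cases}\tag{20}$$

To see this, split $U_r'$ using smooth bumps of width $\rho$ at $\pm r$. Away from these points, convolve the third bound of (19) with $|k|$. Near them, $U_r'$ is paired with the product of a bump and $k(y-\cdot)$. The Fourier transform of that product is $O((1+|y-r|/\rho)^{-N}(1+\rho|\xi|)^{-N})$, and that of $U_r'$ is $O(r^\tau|\xi|^\tau)$. Integration over $\xi$ gives (20).

**Lemma 3** *Let $G$ be as in Section B.1 and depend only on $y$. For every $\eta>0$ and $2\le q\le\infty$,*
$$\Big|\int_0^\infty G\Psi\,dy\Big|\le r^\tau\Big\{C(\|G\|_\tau+\|\hat f\|_\tau)+(CH^{-\tau-1}+\eta)M+C_{H,\eta}\,\rho^{-\tau-1+1/q}\|e\|_{L^{q'}(\Omega)}\Big\},\tag{21}$$
*where $C$ does not depend on $H$ or $\eta$.*

**Proof of Lemma 3.** Fix $0\le\zeta\in C_c^\infty((-B,B)^{d-1})$ with integral one, and extend it oddly and periodically. For $d=1$, take $\zeta=1$. Let $\psi^{\rm per}$ be the $4L$-periodization of $\psi$, and put $g=\psi^{\rm per}(y)\zeta(x')$.

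The function $g$ is odd. The factor $\psi^{\rm per}$ contains only retained frequencies, and the Fourier partial sums of $\zeta$ are uniformly bounded. Thus $|\Pi g|\lesssim|\psi^{\rm per}|$.

At the frequencies of $g$, the symbols of $A^\tau$ and $|\partial_y|^{2\tau}$ differ by $O(|\xi_1|^{2\tau-1}(1+|\xi'|)^{2\tau})$. By (19), the $H^{\tau-1}$ norm of $\psi^{\rm per}$ is $O(r^\tau)$. Unfolding the periodization and using oddness, we get
$$\langle\hat f,g\rangle_\tau=\int_{(-B,B)^{d-1}}\zeta\int_0^\infty\hat f\,\Psi\,dy\,dx'+O(r^\tau\|\hat f\|_\tau).$$
Now substitute $\hat f=G-e$ and apply (2):
$$\Big|\int_0^\infty G\Psi\Big|\lesssim r^\tau\|\hat f\|_\tau+\int_{(-B,B)^{d-1}}\int_0^\infty|e\Psi|\,dy\,dx'+\rho^{-2\tau}\langle|e|,|\psi^{\rm per}|\rangle_X .$$

The range $y>\delta+2B$ contributes $O(r^\tau\|e\|_0)$ by (20).

In the gap $0<y<\delta$, split according to $t\le r-y<2t$ with $t=2^jH\rho$. Use Lemma 1(b), Cauchy–Schwarz, and (20) with $N=2\tau+2$. The contribution is at most
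$$C\sum_tr^\tau\rho^{-\tau-1}(t/\rho)^{-2\tau-2}t^{\tau+1}M\lesssim H^{-\tau-1}r^\tau M .$$

It remains to treat $\Omega$. Put $\Theta=(1+(y-\delta)/\rho)^{-2}$, so that $\|\Theta\|_{L^q(\Omega)}\lesssim\rho^{1/q}$. By (19), (20), and the rapid decay of $k$,
$$|\Psi|+\rho^{-2\tau}|\psi^{\rm per}|\le C_Hr^\tau\rho^{-\tau-1}\Theta\qquad\text{on }\overline\Omega .$$
Hölder's inequality handles the integral over $\Omega$.

For the sum over nodes, partition $\Omega$ into cubes $Q$ of side $\asymp\rho$. The embedding of $H^\tau$ into the continuous functions is compact. Ehrling's lemma and scaling give, for every $\eta'>0$,
$$\sup_Q|e|\le C_{\eta'}\rho^{-d}\|e\|_{L^1(Q)}+\eta'\rho^{\tau-d/2}|e|_{H^\tau(Q)}.$$
Here $|\cdot|_{H^\tau}$ is the Sobolev–Slobodeckij seminorm, for which $\sum_Q|e|_{H^\tau(Q)}^2\le|e|_{H^\tau(\Omega)}^2$. Summing and using Lemma 1(a), we obtain
$$\langle|e|,\Theta\rangle_X\lesssim C_{\eta'}\rho^{1/q}\|e\|_{L^{q'}(\Omega)}+\eta'\rho^{\tau+1}M .$$
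Choose $\eta'$ small in terms of $H$ and $\eta$. ∎

### C.3 The padding term

We find $G$ with $\|G\|_{H^s(\Omega)}\lesssim1$ and
$$\|e\|_{L^{q'}(\Omega)}\gtrsim\rho^{\tau+1-1/q}\delta_*^{-\tau}.\tag{22}$$

**Thin padding.** Take $G=1$ and $K=1$. Then $M\asymp\delta_*^{-\tau}$ and $r\le2H\delta_*$. Lemma 1(c) gives $\|\hat f\|_\tau\lesssim\delta_*^{1/2-\tau}$.

The integral on the left of (21) equals $(k*U_r)(0)$. Since $U_r=U_1(\cdot/r)$, this depends only on $\rho/r\le1/H$. By (18), it tends to $\Gamma(2\tau+1)\ge2$ as $\rho/r\to0$.

The first two terms on the right of (21) total at most
$$C\big(H^\tau\delta_*^{1/2}+H^{-1}+\eta H^\tau\big).$$
Choose $H$ large, and then $\eta$ and $\delta_0$ small. For $\delta_*\le\delta_0$, the left side exceeds one and these terms total less than $1/2$. This proves (22) for $\delta\le\delta_0$ and large $n$.

**Padding $\delta_0\le\delta\le1$.** The constant $\delta_0$ is now fixed, and we choose $H$ and $\eta$ afresh. Put
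$$\xi_j=\frac{\pi j}{2L},\qquad c_j=\int_0^\infty\psi_r(y)\sin(\xi_jy)\,dy,\qquad G=\sum_{j=1}^lc_j\sin(\xi_jy).$$
For fixed $l$ and large $n$, the left side of (21) equals
$$Q_l=\sum_{j\le l}\xi_j^{2\tau}c_j^2\asymp\|G\|_\tau^2.$$
By Lemma 1(c), the first term on the right is at most $C'Q_l^{1/2}$, with $C'$ independent of $l$ and $H$.

The periodization of $\psi_r$ has a singularity of the form $(r-y)_+^{\tau-1}$, so it is not in $H^\tau$. Hence $Q_l\uparrow\infty$. By Dini's theorem, the divergence is uniform on the compact set $\delta_0\le r\le L$, $B\le L\le B+1$.

Fix $l$ so that $Q_l-C'Q_l^{1/2}\ge1$ on that set. Then $M$ and $\|G\|_{H^s}$ are bounded. A large $H$ and a small $\eta$ make the second term of (21) less than $1/2$. This proves (22), and statement 1 follows from (7). ∎

## D PROOFS OF THE COROLLARIES

**Corollary 1.** Here $\rho\asymp n^{-1/d}$. The first and third terms of $\mathcal E_{n,q}$ are $O(\rho^{2t})$, including the possible logarithm. The middle term is $O(\rho^{2t})$ exactly when $\rho+\delta\gtrsim\rho^\alpha$. This is automatic if $\alpha\ge1$ and equivalent to $\delta\gtrsim\rho^\alpha$ otherwise.

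For $q=\infty$, necessity follows from statement 1. Every strictly smaller exponent suffices, because $\mathcal P_\infty\subset\mathcal P_q$ and statement 3 applies with arbitrarily large finite $q$. ∎

**Corollary 2.** Here $\rho\asymp n^{-1/(2\tau)}$. Appendices B and C show that the worst-case squared $L^2$ bias has order
$$\rho^{2\nu}+\rho^{2\tau+1}\delta_*^{-2\tau}.$$
Let $T$ be the matrix sending $Y$ to $\widehat Y|_X$. Sobolev embedding and (3) give
$$T_{ii}=\frac1n\sup_{0\ne g\in V}\frac{g(x_i)^2}{\|g\|_X^2+\rho^{2\tau}\|g\|_\tau^2}\lesssim\frac1{n\rho^d}.$$
By (6), the integrated variance is $O(\sigma_\epsilon^2n^{-1}\operatorname{tr}T)=O(\rho^{2\nu})$. The risk is therefore $O(\rho^{2\nu})$ exactly when $\delta_*\gtrsim\rho^{(d+1)/(2\tau)}$. Since $\nu>d/2$, this exponent is less than one, and $\delta_*$ may be replaced by $\delta$. ∎

## E PROOFS OF THEOREM 2 AND PROPOSITION 1

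In each coordinate, put $\vartheta=\pi(x^{(i)}+L)/(2L)$. The domain becomes $(\theta,\pi-\theta)^d$. The cosine substitution used below is standard for Fourier extensions (Adcock & Huybrechs, 2014).

### E.1 Lower bound in Theorem 2

In the first coordinate, put $v_0=\cosh a$ and $u=v_0\cos\vartheta\in(-1,1)$. Choose an odd $k\in\{b,b+1\}$. Let
$$\varphi(u)=\sqrt{1-u^2}\,\mathsf U_k(u),$$
where $\mathsf U_k$ is the Chebyshev polynomial of the second kind. Then $\varphi$ is odd, $|\varphi|\le1$, and $\varphi$ is orthogonal on $(-1,1)$ to the polynomials of degree below $k$. It satisfies the classical identity
$$\int_{-1}^1\frac{\varphi(u)}{\cosh t-u}\,du=\pi e^{-(k+1)t}\qquad(t>0).$$

For $j\le b$, the form $\sin(j\vartheta)\,d\vartheta$ is a polynomial of degree $j-1$ in $u$ times $du$. Hence $p_\pm=p_0(1\pm\varphi/2)$ are densities in $\mathcal P_\infty$ with identical feature means.

For the smooth integrand $f=u$, the two integrals differ by a quantity comparable to $\int\varphi(u)\,u\,(v_0^2-u^2)^{-1/2}du$. Now
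$$\frac u{\sqrt{v_0^2-u^2}}=\frac1\pi\int_{v_0}^\infty\Big(\frac1{v-u}-\frac1{v+u}\Big)\frac{v\,dv}{\sqrt{v^2-v_0^2}} .$$
Substituting $v=\cosh t$, we obtain
$$\int_{-1}^1\frac{\varphi(u)\,u\,du}{\sqrt{v_0^2-u^2}}=2\int_a^\infty\frac{e^{-(k+1)t}\cosh t\sinh t}{\sqrt{\sinh^2t-\sinh^2a}}\,dt\ge\frac{2e^{-(k+1)a}}{k+1}.$$
Every admissible procedure returns the same answer for $p_+$ and $p_-$. Since $a$ is bounded, the lower bound follows. ∎

### E.2 Upper bound in Theorem 2

Put $N=\lfloor(1-\eta)b\rfloor$ and $l=\lceil\eta b/4\rceil$. Let $\mathsf T_{2N}$ be the Chebyshev polynomial of the first kind. We multiply the window of Dolph (1946) by a Jackson kernel:
$$k(\vartheta)=\mathsf T_{2N}\Big(\frac{\cos(\vartheta/2)}{\cos(\theta/2)}\Big)\Big(\frac{\sin(l\vartheta/2)}{l\sin(\vartheta/2)}\Big)^4 .$$
This trigonometric polynomial has degree at most $(1-\eta/2)b$. It is nonnegative for $|\vartheta|\le\theta$, and it is $O((1+b|\vartheta|)^{-4})$ for $\theta\le|\vartheta|\le\pi$.

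For $0\le x\le x'<\pi/2$, we have $\cos x/\cos x'\ge1/\cos(x'-x)\ge\cosh(x'-x)$. The first factor of $k$ is therefore at least $\frac12e^{N(\theta-|\vartheta|)}$ on $|\vartheta|\le\theta$. It follows that
$$\int_{-\pi}^\pi k\gtrsim b^{-1}e^{N\theta}$$
once $b\theta$ exceeds a constant depending on $\eta$. Below that constant we omit the first factor, and the same bounds hold.

Let $\chi_1=(k*\mathbf 1_{(0,\pi)})/\int k$. At distance $v\ge\theta$ from $\{0,\pi\}$ on the circle,
$$|\chi_1-\mathbf 1_{(0,\pi)}|\lesssim e^{-N\theta}(1+bv)^{-3}.$$
Its $d$-fold tensor product $\chi$ thus satisfies $\|\chi-\mathbf 1_{D_L}\|_{L^1(\Omega^*)}\lesssim b^{-1}e^{-N\theta}$.

For $\|f\|_{H^s(\Omega)}\le1$, define
$$G=S_{\eta\pi b/(4L)}Ef,\qquad g=O(\chi G)\in V.\tag{23}$$
On $\Omega$, we have $g-G=O((\chi-\mathbf 1_{D_L})G)$. Also $\|G\|_\infty\lesssim1$, because $s>d/2$. Hence
$$\|f-g\|_{L^1(\Omega)}\lesssim b^{-s}+b^{-1}e^{-N\theta}.$$

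Finally, sample $f$ on a quasi-uniform design and form its interpolant of minimal $H^s(\Omega)$ norm. The interpolant has norm at most one and $L^2$ error $O(n^{-s/d})$ by the sampling inequality. Apply (23) to it and return $\int gp$, which is a linear function of $\mu_m$. This gives the upper bound. The remaining statements of Theorem 2 follow by substitution. ∎

### E.3 Proof of Proposition 1

Here $\rho\asymp b^{-1}\asymp n^{-1/d}$. Use (23) with $\eta=1/2$. By Markov's inequality for $\mathsf T_{2N}$, the derivative of $k$ of order $j$ is $O(b^{2j})$ on $\theta\le|\vartheta|\le\pi$. Consequently,
$$\|g-G\|_{H^\tau(\Omega)}\lesssim b^{C'}e^{-N\theta}$$
for a constant $C'$. This is $O(b^{-\tau})$ when $C$ is large. With $t=\min\{s,\tau\}$, Fourier truncation and (3) now give
$$\|f-g\|_{L^2(\Omega)}+\|f-g\|_X+\rho^\tau\|g\|_{H^\tau(\Omega)}\lesssim\rho^t .$$

The modified posterior mean $\check f$ minimizes $\|f-v\|_X^2+(\lambda/n)\|v\|_{H^\tau(\Omega)}^2$ over $v\in V$. Comparison with $g$ gives
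$$\|f-\check f\|_X+\rho^\tau\|\check f\|_{H^\tau(\Omega)}\lesssim\rho^t.$$
Applying (3) to $\check f-g$ yields $\|f-\check f\|_{L^2(\Omega)}\lesssim\rho^t$. The argument for (6) applies to the new penalty as well, so the variance is $O(\sigma_\epsilon^2/n)$. ∎
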